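# Worst-Case Model Reduction Error Decays Doubly Logarithmically with Abstract State Space Size in Long-Horizon POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that compresses its experience into few abstract states has little to learn, but it pays an approximation error. Mustakim and Lehnert (2026) bound the Out-of-Distribution (OOD) test loss in Partially Observable Markov Decision Processes (POMDPs) using the error of a successor-weighted model reduction. They take this error to fall as $n^{-A}$ with $n$ abstract states and $A$ actions. We determine its true worst-case rate.

First, we give one formula that is correct up to universal constants for all $n$, all $A$, all numbers of observations $m$, and all discount factors $\gamma\ge1/2$. Over all horizons, the error is $(1+o(1))\log(Am)/\log\log n$. Over all horizons and observation sets, it is $(1+o(1))/\log^* n$, so the number of abstract states needed for accuracy $\varepsilon$ is a tower of height $(1+o(1))/\varepsilon$.

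Then we show that, for fixed $A$, $m$ and $\gamma$, the best worst-case value of their performance bound is $\Theta((n\log n)^{-\alpha})$, where $\alpha=\log_m(1/\gamma)$. A single POMDP attains this lower bound for all large $n$, so the rate $n^{-A}$ is false. At long horizons, the corrected trade-off favours almost as many abstract states as training steps.

## 1 Introduction

People plan with summaries of their experience, and a summary is most useful when it can predict its own next value. A model reduction asks this of a Reinforcement Learning (RL) agent: its abstract state must predict both the reward and the next abstract state. Adding abstract states therefore has two effects. It gives the agent more to predict with, and it gives the agent more to predict.

To see how these effects compete, consider a forecaster who sorts days into $q$ kinds. To predict tomorrow's kind, she must sort days by their forecast. If each day has $m$ possible continuations, there are roughly $q^m$ forecasts, and if it has very many, there are exponentially many in $q$. She must now predict tomorrow's forecast, which calls for a forecast of forecasts, and so on. With a finite vocabulary she has to stop after some number $L$ of rounds. Once every $L$ days she then meets a day that she could not predict.

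Mustakim and Lehnert (2026) built a theory of OOD generalization on *successor-weighted model reductions*, in which prediction errors are averaged under a policy's discounted visitation frequencies. Their case for small abstract state spaces rests on a trade-off between two terms (their Corollary 1). The estimation term grows with the number $n$ of abstract states, and the approximation term is given as $O(n^{-A})$. However, the supporting lemma (their Appendix A.8.1) gives $O(n^{-1/A})$ for rewards and $O(n^{-1/(nA)})$ for transitions, and $n^{-1/(nA)}$ tends to one. The rate at which the approximation error falls was thus left undetermined.

In this article we show that the forecaster's strategy is optimal in the worst case, and that at long horizons even its leading constant is optimal. Our main result (Theorem 1) gives the minimax sum of the reward error and the total-variation transition error. For fixed $A$ and $n\to\infty$, it yields the following rates.

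| | Fixed discount factor $\gamma$ | Worst discount factor |
|---|---|---|
| $m$ observations | $\Theta\big((n\log n)^{-\log_{Am}(1/\gamma)}\big)$ | $(1+o(1))\log(Am)/\log\log n$ |
| Worst finite observation set | $\Theta\big(\gamma^{\log^* n}\big)$ | $(1+o(1))/\log^* n$ |

Section 2 fixes the setting. Sections 3.1 and 3.2 present a hard task and a matching construction, which Section 3.3 combines. Section 3.4 determines how far the OOD bound and its trade-off can be improved. Section 4 discusses earlier work, and Appendix A contains all proofs.

## 2 Background

A *task* is a POMDP together with a start-state distribution. The POMDP has countably many latent states, an action set $\mathcal A$ of size $A\ge1$, an observation set $\mathcal O$ of size $m\ge2$, and expected rewards in $[0,1]$. Throughout, $\gamma\in[1/2,1)$ and $n\ge2$.

A task induces a Markov Decision Process (MDP) on histories $h_t=(o_0,a_0,\dots,a_{t-1},o_t)$. We call $t$ the *depth* of $h_t$. Action $a$ at history $h$ has expected reward $r(h,a)$ and leads to one of the $m$ histories $hao$.

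**Definition 1 (Reduction and its errors).** An *$n$-state reduction* consists of a map $\phi$ from histories to at most $n$ abstract states, and an abstract MDP $(r_\phi,P_\phi)$ on these states. Its local errors are
$$
\varepsilon_r(h,a)=|r(h,a)-r_\phi(\phi(h),a)|,\qquad
\varepsilon_p(h,a)=\mathrm{TV}\big(\text{law of }\phi(hao),\;P_\phi(\cdot\mid\phi(h),a)\big).
$$
For a policy $\pi$, let $e_r(t)$ and $e_p(t)$ be their expectations at $(h_t,a_t)$. The *successor-weighted errors* are
$$
\varepsilon_r^\pi=(1-\gamma)\sum_{t\ge0}\gamma^te_r(t),\qquad
\varepsilon_p^\pi=(1-\gamma)\sum_{t\ge0}\gamma^te_p(t).
$$

These are the errors of Mustakim and Lehnert (2026, Definition 1), except that their $L_1$ transition error equals $2\varepsilon_p^\pi$. Let $J$ be the discounted return, $\pi^\star$ an optimal policy, and $\pi^\phi$ a deterministic optimal policy of the abstract MDP. Their Lemma 1 reads
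$$
(1-\gamma)\big(J(\pi^\star)-J(\pi^\phi)\big)\le\sum_{\pi\in\{\pi^\star,\pi^\phi\}}\Big(\varepsilon_r^\pi+\frac{\gamma}{1-\gamma}\,\varepsilon_p^\pi\Big).\tag{1}
$$
Their OOD bound (their Theorem 1) evaluates the same sum on the test task, with $\pi^\phi$ obtained from the training task. It then adds a non-negative estimation term.

Logarithms without a base are binary, and $x_+=\max(x,0)$. Let $\mathrm{tow}(0)=1$, $\mathrm{tow}(i+1)=2^{\mathrm{tow}(i)}$, and $\log^*x=\min\{i:\mathrm{tow}(i)\ge x\}$. Our rates use the quantities
$$
B=Am,\qquad k=\min(m,n),\qquad g=(\log^*k-\log^*A)_+,
$$
$$
D=\log_Bn,\qquad L=1+g+\log_B\log n,\qquad W(x)=\frac{\gamma(1-\gamma^x)}{1-\gamma}.
$$
Up to additive constants, $D$ is the depth to which $n$ states can memorize every history, and $L$ is the number of forecasting rounds they can afford. For an integer $x$ we have $W(x)=\gamma+\dots+\gamma^x$. The value $W(L)$ is of order $\min\{L,1/(1-\gamma)\}$.

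We first control the errors depth by depth, without reference to $\gamma$. The rates then follow by summing against the discount weights.

## 3 Results

### 3.1 Every window of $L$ steps costs one wrong transition

**Proposition 1 (Window lower bound).** For every $\delta\in(0,1)$ there is a constant $C_\delta\ge1$ with the following property. For all $A,m,n$, there are a task and positive integers $D'\le D+C_\delta$ and $L'\le L+C_\delta$ such that, under the uniformly random policy, every $n$-state reduction satisfies
$$
C_\delta\,e_r(t+L')+\sum_{s=t}^{t+L'-1}e_p(s)\ge1-\delta\qquad\text{for all }t\ge D'.\tag{2}
$$
The task does not depend on $\gamma$, and it is the same for all $n\ge m$.

A single transition has error at most one. A reduction that predicts rewards well must therefore lose almost a whole transition in every window of $L'$ steps, however it spreads this loss. In the hard task, the observations are independent and uniform, and the history determines the latent state.

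### 3.2 One wrong transition per window suffices

**Proposition 2 (Block construction).** Let $b\ge1$ be an integer, $D'=(\lfloor D\rfloor-3)_+$, and $L'=\lfloor L\rfloor-13-b$. If $L'\ge1$, then every task has an $n$-state reduction such that, for all policies $\pi$ and all $\gamma\in[1/2,1)$,
$$
\varepsilon_r^\pi+\varepsilon_p^\pi\le(1+2\cdot4^{-b})\,\frac{\gamma^{D'+L'}}{W(L')}.
$$

The reduction memorizes histories of depth below $D'$ and cuts the remaining depths into blocks of length $L'$. An abstract state is a rounded forecast of forecasts that reaches to the end of the current block. All blocks share the same abstract states. Apart from rounding, only the transition out of a block is predicted wrongly.

### 3.3 The minimax approximation error

A successor-weighted reduction may be fitted to one policy, whereas a classical model reduction must serve all policies. The two settings give the minimax errors
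$$
\underline{\mathcal E}=\sup_{\text{task}}\ \sup_\pi\ \inf_{\text{reduction}}(\varepsilon_r^\pi+\varepsilon_p^\pi),\qquad
\overline{\mathcal E}=\sup_{\text{task}}\ \inf_{\text{reduction}}\ \sup_\pi\,(\varepsilon_r^\pi+\varepsilon_p^\pi).
$$
Here tasks have $A$ actions and $m$ observations, and reductions have at most $n$ states.

**Theorem 1 (Minimax rate).** Let $\mathcal R=\gamma^{D+L}/W(L)$. There are universal constants $c,C>0$ such that, for all $A,m,n,\gamma$,
$$
c\,\mathcal R\le\underline{\mathcal E}\le\overline{\mathcal E}\le C\,\mathcal R .
$$
Moreover, $\underline{\mathcal E}/\mathcal R$ and $\overline{\mathcal E}/\mathcal R$ tend to one as $W(L)\to\infty$, uniformly in all four parameters.

In particular, knowing the policy in advance improves the worst-case error by at most a constant factor.

Generalization across scales calls for a size guarantee that does not depend on the horizon. Let $N_m(\varepsilon)$ be the least $n$ with $\sup_\gamma\underline{\mathcal E}\le\varepsilon$, and let $N_\infty(\varepsilon)$ be the least $n$ with $\sup_{\gamma,m}\underline{\mathcal E}\le\varepsilon$.

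**Corollary 1 (Horizon-free abstract state space size).** For fixed $A$ and $m$, as $\varepsilon\to0$,
$$
N_m(\varepsilon)=2^{(Am)^{(1+o(1))/\varepsilon}},\qquad \log^*N_\infty(\varepsilon)=\frac{1+o(1)}{\varepsilon}.
$$
The same holds with $\overline{\mathcal E}$ in place of $\underline{\mathcal E}$.

Every task thus has an accurate reduction whose size is independent of the horizon, the latent states and the observations. In the worst case this size is a tower, even with a single action.

### 3.4 Limits of the out-of-distribution bound

The bound (1) differs from the error in Theorem 1 in two ways. It weights transitions by the horizon, and one of its policies depends on the reduction itself.

Let $\mathcal C$ be the supremum over tasks of the infimum of the right side of (1). The infimum ranges over $n$-state reductions and over the choices of $\pi^\star$ and $\pi^\phi$.

**Theorem 2 (Best attainable performance bound).** Let $\alpha=\log_m(1/\gamma)$ and $\mathcal Q=(n\log n)^{-\alpha}\,\gamma^{\log^*k}$. There are universal constants $c,C>0$ such that, for all $A,m,n,\gamma$,
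$$
c\,\mathcal Q\le\mathcal C\le C\,A^{\log(1/\gamma)}\,\mathcal Q .
$$
The lower bound holds for the $\pi^\phi$ term alone, with $\pi^\phi$ any deterministic abstract policy. One task attains it for all $n\ge m$ and all $\gamma$.

Because it covers every deterministic abstract policy, the lower bound applies to the OOD bound whatever the training task. For $\gamma>1/2$ we have $\alpha<1$. The approximation term is then not $O(n^{-A})$, even for the best abstraction and with a task-dependent constant. It is not $O(n^{-1/A})$ either once $\gamma>m^{-1/A}$. The correct exponent does not involve the number of actions.

#### 3.4.1 The corrected trade-off favours large abstract state spaces

Suppose the agent trains for $T$ steps, learns visited states exactly, and faces the same abstract MDP during testing. The bound in Corollary 1 of Mustakim and Lehnert is then of order
$$
n^{-A}+\frac{n-1}{T+n-1},
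$$
which is smallest when $n$ is of order $T^{1/(A+1)}$.

Now keep the second term and replace the first by the rate in Theorem 2. For fixed $A,m,\gamma$, balancing $(n\log n)^{-\alpha}$ against $n/T$ gives the minimum
$$
\Theta\big((T\log T)^{-\alpha/(1+\alpha)}\big)\qquad\text{at}\qquad n=T^{1/(1+\alpha)+o(1)}.
$$
With four actions, two observations and $\gamma=0.99$, the best size moves from $T^{0.2}$ to about $T^{0.986}$.

#### 3.4.2 Recurrent abstractions lose return at the same rate

Theorem 2 limits what a model reduction can certify. For agents that maintain their abstract state as a working memory, the same rate limits the return itself. Call $\phi$ *recurrent* if $\phi(hao)$ is a function of $(\phi(h),a,o)$. History-suffix abstractions are recurrent.

**Proposition 3 (Loss of recurrent abstractions).** For every $m$ there is a two-action task with the following property. For all $n$ and $\gamma$, every deterministic policy $\pi$ on a recurrent $n$-state abstraction satisfies
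$$
(1-\gamma)\big(J(\pi^\star)-J(\pi)\big)\ge2^{-8}(n\log n)^{-\alpha}.
$$

For these agents, no other proof technique can restore the rate $n^{-A}$ when $\gamma>1/2$. This holds even with unlimited data and no distribution shift.

#### 3.4.3 An unknown start-state distribution leaves only memorization

The abstraction in Proposition 2 depends on the start-state distribution. An OOD agent may have to choose $\phi$ before this distribution is known.

**Proposition 4 (Abstraction fixed in advance).** For all $A,m,n,\gamma$,
$$
\frac{\gamma^D}{16}\le\sup_{\text{POMDP}}\ \inf_\phi\ \sup_{\text{start distribution},\,\pi}\ \inf_{r_\phi,P_\phi}(\varepsilon_r^\pi+\varepsilon_p^\pi)\le16\,\gamma^D .
$$

Since $\gamma^D\to1$ as $\gamma\to1$, no horizon-free guarantee survives in this setting, even if the abstract MDP is refitted on the test task.

## 4 Discussion

Most work on approximate abstraction bounds the value loss caused by a given model error (Dean et al., 1997; Abel et al., 2016; Subramanian et al., 2022). Ortner et al. (2014) give a matching lower bound for that step in the average-reward setting. Our question comes one step earlier: how small can the model error be at a given size? The only earlier estimates of the successor-weighted error that we know of are those of Mustakim and Lehnert (2026). The standard device of truncating histories gives $O(\gamma^D)$, which is vacuous at long horizons.

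Other work studies limited memory under different criteria. Kara and Yüksel (2022) analyze finite windows under filter stability, which we do not assume. Kutay et al. (2026) derive instance-dependent lower bounds on the value loss of finite-state controllers from Fano's inequality. Rosas (2026) tunes abstractions along a rate-distortion curve, and Pflug and Pichler (2026) bound the size of scenario trees. In our problem the prediction target changes with the abstraction, which is the source of the iterated logarithms.

The closest lower bound comes from graph theory. Garbe and Hladký (2024) show that partitions with nearly constant degrees between parts can require a tower of height $\Omega(\varepsilon^{-1/3})$. Such partitions are a dense-graph relative of approximate model reductions. Their work builds on Gowers (1997), and Fox and Lovász (2014) found the order of the tower height for a version of Szemerédi's lemma. Our Lemma 2 borrows Gowers's idea of building exponentially many well-separated objects from those of the previous level. The error notions differ, so the results are not directly comparable. In our setting we obtain the leading constant of the height, together with the transition from polynomial to doubly exponential to tower size.

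Several other ingredients have earlier sources.

- The overlap in Appendix A.1 is one minus an iterated Kantorovich distance. Such distances appear in Vershik's theory of filtrations (Vershik, 2017), as bisimulation metrics (Ferns et al., 2004), and as the nested distance (Pflug and Pichler, 2012). Counting labelled trees against tree automorphisms, as Lemma 3 does, also goes back to Vershik.
- Storing the past at shallow depths and the future at greater depths is a classical way to save a logarithmic factor in automata (Champarnaud and Pin, 1989).
- Cutting at periodic depths is a familiar layering device (Baker, 1994).
- Proposition 3 is a counting argument in the style of Shannon (1949).

### 4.1 Limitations and future directions

Our results concern the worst case, and we have not optimized the universal constants. Structured tasks, such as the warm–cold lattice of Mustakim and Lehnert, can have small and useful abstractions. We do not dispute their experiments or the validity of their Theorem 1.

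Theorem 2 is a statement about a bound. In its hard task all actions are equivalent, so the true loss is zero. Only Proposition 3 bounds lost return from below.

Our upper bounds assume a known task and choose the abstract MDP freely, while our lower bounds hold for every such choice. The factor $A^{\log(1/\gamma)}$ in Theorem 2 remains a gap. We have not determined the rates for a bounded number of latent states or for linear state representations.

## 5 Conclusion

A model reduction has to predict its own next state, and this requirement sets its worst-case accuracy. With $n$ abstract states, an agent can memorize about $D$ steps and must afterwards lose about one transition in every $L$. A general argument for very small abstract state spaces therefore needs either structural assumptions on the task or an error measure that demands less than self-prediction.

## Appendix A. Definitions, lemmas, and proofs

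We use three standard facts.

- **Maximal coupling.** Two distributions can be coupled so that they disagree with probability equal to their total variation distance.
- **Birkhoff's theorem.** A doubly stochastic matrix is a convex combination of permutation matrices.
- **Hoeffding's inequality.** The probability that $N$ fair coins show fewer than $N/4$ heads is at most $e^{-N/8}$.

### A.1 Trees and overlaps

Let $\Sigma=\mathcal A\times\mathcal O$ and $[K]=\{1,\dots,K\}$. A *tree of depth $j$* is a map $x:\Sigma^j\to[K]$. For $j\ge1$, its *child* $x_{ao}$ is the tree $v\mapsto x((a,o)v)$ of depth $j-1$.

**Definition 2 (Overlap).** For trees of depth zero, let $\omega(x,y)=\mathbf 1[x=y]$. For trees of equal positive depth, let
$$
\omega(x,y)=\frac1B\sum_{a}\max_{\sigma}\sum_{o}\omega(x_{ao},y_{a\sigma(o)}),
$$
where $\sigma$ ranges over permutations of $\mathcal O$.

Overlaps lie in $[0,1]$. To *pad* a tree $x$ is to form the tree all of whose children equal $x$. Padding preserves overlaps. In this subsection and the next, $\eta\in(0,1)$ and $\kappa=\lceil6/\eta\rceil$.

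**Lemma 1 (Greedy codes; Gilbert, 1952).** For positive integers $u,p$ and $\theta\in(0,1)$, there are at least $(u^\theta/2)^p$ words in $[u]^p$ any two of which agree in at most $\theta p$ positions.

*Proof.* At most $2^pu^{(1-\theta)p}$ words agree with a given word in more than $\theta p$ positions. Choose words greedily. ∎

**Lemma 2 (Seeds).** There is a $K$, depending only on $\eta$, such that for all $A,m,n$ there are $k^\kappa$ trees of depth $j_0=g+2$ with pairwise overlaps at most $\eta/2$. We call these trees *seeds*.

*Proof.* Choose an integer $p_0$ such that $\log p_0\ge48/\eta$ and $4^p\ge p^\kappa$ for all $p\ge p_0$. Choose $K\ge p_0^\kappa$ with $K^{\eta/8}\ge2p_0^2$. If $k\le p_0$, constant trees suffice, so assume $k>p_0$.

Let $p_1=\min(p_0^A,k)$ and $p_{i+1}=\min(2^{p_i},k)$. Let $I$ be the first index with $p_I=k$. Since $p_0^A\ge2^A\ge\mathrm{tow}(\log^*A)$, we have $p_i\ge\min\{k,\mathrm{tow}(\log^*A+i-1)\}$. Hence $I\le g+1$.

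*Depth one.* Apply Lemma 1 with $u=K$, $p=A$ and $\theta=\eta/8$. Turn each codeword $v$ into the tree $x(a,o)=v_a$. This gives at least $p_0^{2A}\ge p_1^2$ trees with pairwise overlaps at most $\eta/8$.

*From depth $i$ to depth $i+1$.* Let $p=p_i$. Suppose we have $p^2$ trees $y^{l,v}$ of depth $i$, indexed by $l,v\in[p]$, with pairwise overlaps at most $\rho$. Since $p\le m$, we can split $\mathcal O$ into $p$ groups of size at most $2m/p$.

Lemma 1 with $u=p$ and $\theta=3/\log p$ gives $4^p$ codewords in $[p]^p$. For a codeword $v$, form the tree whose child at $(a,o)$ is $y^{l,v_l}$, where $l$ is the group of $o$.

Take distinct codewords $v,v'$. If $o$ lies in a group $l$ with $v_l\ne v'_l$, then the first tree's child at $(a,o)$ has overlap at most $\rho$ with every child of the second tree. The remaining observations form a fraction at most $2\theta$ of $\mathcal O$. We thus obtain $4^{p_i}\ge p_{i+1}^2$ trees with pairwise overlaps at most $\rho+6/\log p_i$.

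*Final count.* After step $I$ we have $4^k\ge k^\kappa$ trees of depth $I+1\le j_0$. Every $p_i$ is at least $p_0$, and the sequence $\log p_1,\dots,\log p_{I-1}$ at least doubles at each step. Therefore $\sum_{i=1}^I1/\log p_i\le3/\log p_0$. The overlaps are at most $\eta/8+18/\log p_0\le\eta/2$. Pad the trees to depth $j_0$. ∎

Let $X_0$ be a uniformly random seed. Let $X_{\ell+1}$ be the tree whose $B$ children are independent copies of $X_\ell$. Let $X'_\ell$ be an independent copy of $X_\ell$.

**Lemma 3 (Random trees rarely overlap).** We have $\Pr(\omega(X_0,X_0')>\eta)\le k^{-\kappa}$. If $k=m$, then for all $\ell\ge0$,
$$
\Pr\big(\omega(X_\ell,X'_\ell)>\eta\big)\le2^{-B^\ell}.
$$

*Proof.* The first claim is immediate from Lemma 2. For the second, let $q=m^\kappa$ and
$$
\psi_\ell=\mathbb E\,q^{B^\ell\omega(X_\ell,X'_\ell)}.
$$
Two independent seeds coincide with probability $1/q$, so $\psi_0\le q^{\eta/2}+1\le2q^{\eta/2}$.

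Once a permutation is fixed for each action, the $B$ matched pairs of children are independent. We bound the maximum over these choices by the sum and use $m!\le m^{m-1}$ to get
$$
\psi_{\ell+1}\le(m!)^A\psi_\ell^B\le m^{B-1}\psi_\ell^B .
$$
Hence $m\psi_\ell\le(m\psi_0)^{B^\ell}$. By Markov's inequality, the probability in question is at most $(2mq^{-\eta/2})^{B^\ell}$. Since $q^{\eta/2}\ge m^3$, the base is at most $2/m^2\le1/2$. ∎

### A.2 Proof of the window lower bound

A labelling $f:\Sigma^*\to[K]$ defines a task as follows. The latent state is a word $w$. It starts as the empty word, which emits a fixed observation. Action $a$ earns reward $f(w)/K$ and appends $(a,o)$ to $w$, where $o$ is uniform and is observed.

We identify histories with words. Under the uniformly random policy, $h_t$ is uniform on $\Sigma^t$.

Write $f_h^j$ for the depth-$j$ tree $v\mapsto f(hv)$. Let $\beta(t,j)$ be the probability that $\omega(f_h^j,f_{h'}^j)>\eta$ for independent uniform $h,h'\in\Sigma^t$.

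**Lemma 4 (Two histories following one abstract path).** If $\beta(t,j)\le\eta^2/n$, then under the uniformly random policy every $n$-state reduction satisfies
$$
\Delta:=2K\,e_r(t+j)+\sum_{s=t}^{t+j-1}e_p(s)\ge1-\sqrt{3\eta}.
$$

*Proof. The coupling.* For each history $h$, abstract state $z$ and action $a$, fix a coupling $\Gamma_{h,z,a}$ of a uniform observation $o$ and a state $z^+\sim P_\phi(\cdot\mid z,a)$. If $z=\phi(h)$, use a maximal coupling of $\phi(hao)$ and $z^+$, so that $\Pr(\phi(hao)\ne z^+)=\varepsilon_p(h,a)$.

Let $\mu$ be the law of $\phi(h)$ for uniform $h\in\Sigma^t$. Draw an abstract path $Z$ consisting of $z_t\sim\mu$, independent uniform actions $a_t,\dots,a_{t+j}$, and states $z_{s+1}\sim P_\phi(\cdot\mid z_s,a_s)$ for $t\le s<t+j$.

Given $Z$, draw a path of histories. Let $h_t$ be uniform on $\Sigma^t\cap\phi^{-1}(z_t)$. Let $h_{s+1}=h_sa_so_{s+1}$, where $o_{s+1}$ is drawn from $\Gamma_{h_s,z_s,a_s}$ conditioned on $z^+=z_{s+1}$. Draw a second path $(h'_s)$ in the same way, independently given $Z$.

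Step $s$ uses $Z$ only up to $z_{s+1}$, so all three paths can equally be sampled in time order. Given the past of all three paths and the action $a_s$, the pair $(o_{s+1},z_{s+1})$ has law $\Gamma_{h_s,z_s,a_s}$. The corresponding statement holds for the second path. In particular, $o_{s+1}$ and $o'_{s+1}$ are each conditionally uniform, and $(h_s,a_s)$ has its true law in the task.

*The two paths often end at the same label.* Let $\hat f(z,a)$ be a label $i\in[K]$ that minimizes $|i/K-r_\phi(z,a)|$. If $\hat f(\phi(h),a)\ne f(h)$, then $\varepsilon_r(h,a)\ge1/(2K)$.

We have $z_t=\phi(h_t)$. The probability that $z_s=\phi(h_s)$ but $z_{s+1}\ne\phi(h_{s+1})$ is at most $e_p(s)$. By a union bound, the event
$$
G=\{f(h_{t+j})=\hat f(z_{t+j},a_{t+j})\}
$$
has probability at least $1-\Delta$. Let $G'$ be the same event for the second path. Given $Z$, the two events are independent and equally likely. Therefore
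$$
\Pr\big(f(h_{t+j})=f(h'_{t+j})\big)\ge\Pr(G\cap G')=\mathbb E\big[\Pr(G\mid Z)^2\big]\ge(1-\Delta)_+^2.\tag{3}
$$

*The overlap bounds this probability.* Let $\Omega_s=\omega(f_{h_s}^{t+j-s},f_{h'_s}^{t+j-s})$. Given the past and $a_s$, the law of $(o_{s+1},o'_{s+1})$ has uniform marginals. By Birkhoff's theorem, it is a mixture of laws of $(o,\sigma(o))$ with $o$ uniform. Since $a_s$ is uniform and independent of the past, Definition 2 gives $\mathbb E\,\Omega_{s+1}\le\mathbb E\,\Omega_s$. The left side of (3) equals $\mathbb E\,\Omega_{t+j}$, so it is at most $\mathbb E\,\Omega_t$.

*The initial overlap is small.* If $h,h'\in\Sigma^t$ and $\phi(h)=\phi(h')=z$, then $(h_t,h'_t)=(h,h')$ with probability $B^{-2t}/\mu(z)$. The states with $\mu(z)<\eta/n$ have total mass at most $\eta$. Hence
$$
\Pr(\Omega_t>\eta)\le\eta+\frac n\eta\,\beta(t,j)\le2\eta .
$$
It follows that $(1-\Delta)_+^2\le\mathbb E\,\Omega_t\le3\eta$. ∎

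**Proof of Proposition 1.** Let $\eta=\delta^2/3$. Since $2^\kappa\ge2^{6/\eta}\ge4/\eta^2$, both $n^{-\kappa}$ and $2^{-\kappa}/n$ are at most $\eta^2/(2n)$.

We assign a seed $\tau_w$ to every word $w$ and set $f(wv)=\tau_w(v)$ for $v\in\Sigma^{j_0}$. Words shorter than $j_0$ get label one. Let $\beta'(t,j)$ be the contribution to $\beta(t,j)$ from pairs with $h\ne h'$, so that $\beta(t,j)\le B^{-t}+\beta'(t,j)$.

For $0\le\ell\le u$, the trees $f_h^{j_0+\ell}$ with $h\in\Sigma^{u-\ell}$ depend only on the seeds of words of length $u$. If those seeds are independent and uniform, these trees are independent copies of $X_\ell$. We may therefore choose the seeds separately for each length $u$.

*Case $n<m$.* By Lemma 3, for each $u$ some choice gives $\beta'(u,j_0)\le n^{-\kappa}$. Put $L'=j_0\le L+1$.

*Case $n\ge m$.* By Lemma 3 and Markov's inequality, a random choice violates
$$
\beta'(u-\ell,j_0+\ell)\le2^{\ell+2}\,2^{-B^\ell}\tag{4}
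$$
with probability at most $2^{-\ell-2}$. These probabilities sum to less than one. For each $u$, fix seeds that satisfy (4) for all $0\le\ell\le u$. This choice does not depend on $n$.

Now put $\ell=\lceil\log_B\log n\rceil+\kappa$ and $L'=j_0+\ell\le L+\kappa+2$. Since $\ell\ge\kappa\ge6$, we have $\ell+2\le B^\ell/2$. We also have $B^\ell/2\ge2^{\kappa-1}\log n\ge\kappa\log n$. Thus (4) gives $\beta'(t,L')\le n^{-\kappa}$ for every $t$.

In both cases, put $D'=\lceil D\rceil+\kappa$. For $t\ge D'$,
$$
\beta(t,L')\le2^{-\kappa}/n+n^{-\kappa}\le\eta^2/n.
$$
Lemma 4 now gives (2) with $C_\delta=\max(2K,\kappa+2)$. ∎

### A.3 Proof of the block construction

Define $M_0=32$ and, for $i\ge1$,
$$
s_i=\min(m,M_{i-1}),\qquad M_i=(32^i\,s_i\,M_{i-1})^{As_i}.
$$
Note that $M_i\ge32M_{i-1}$, and hence $M_i\ge32^{i+1}$.

**Lemma 5 (Growth of the number of forecasts).** For every integer $i$ with $1\le i\le L-14$, we have $4M_i\le n$.

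*Proof. Tower phase.* Let $Y_i=\max(A,M_i)\ge32$. Both $32^i$ and $s_i$ are at most $M_{i-1}$, so
$$
Y_i\le Y_{i-1}^{3Y_{i-1}^2}\le2^{Y_{i-1}^3},\qquad\text{and hence}\qquad Y_i^4\le2^{Y_{i-1}^4}.
$$
Also $Y_0^4\le\max(2^{20},2^A)\le\mathrm{tow}(\log^*A+5)$. Therefore $M_i\le\mathrm{tow}(\log^*A+5+i)$.

Let $i_0=(g-6)_+$. If $g\ge6$, then $M_{i_0}\le\mathrm{tow}(\log^*k-1)<k$. Otherwise $M_{i_0}=32$. In both cases $32^{i_0+1}\le M_{i_0}\le m^5$.

*Doubly exponential phase.* The last inequality gives $i_0+j\le j\log m$ for all $j\ge1$. Thus
$$
\log M_{i_0+j}\le B\big(\log M_{i_0+j-1}+(5j+1)\log m\big).
$$
Dividing by $B^j$ and summing gives, for all $j\ge0$,
$$
B^{-j}\log M_{i_0+j}\le\Big(5+\sum_{l\ge1}(5l+1)2^{1-l}\Big)\log m=27\log m .
$$
Hence $\log(4M_{i_0+j})\le27B^{j+1}+2\le B^{j+6}$.

If $\log_B\log n\ge6$, take $j=\lfloor\log_B\log n\rfloor-6$. Then $4M_{i_0+j}\le n$ and $i_0+j\ge L-14$, which proves the claim.

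Otherwise $L<g+7$. Then $1\le i\le L-14$ implies $g\ge6$ and $i<i_0$. In this case $32M_i\le M_{i_0}<k\le n$. ∎

**Proof of Proposition 2.** *Shallow histories.* Give each history of depth below $D'$ its own abstract state, with exact rewards and exact abstract transition probabilities. If $D'=0$ there are no such histories. Otherwise their number is at most $m\sum_{t<D'}B^t\le2B^{D'}\le n/4$.

*Types.* Let $I=\lfloor L\rfloor-14$, so that $L'=I-b+1$. Split the depths $t\ge D'$ into consecutive blocks of length $L'$. Give the depths in each block the *indices* $I,I-1,\dots,b$, in this order. We define the *type* of a history $h$ of index $i$ by induction on $i$. It records $i$ and, for each action $a$, the following data.

1. The reward $r(h,a)$, rounded to the midpoint of one of $4^i$ equal subintervals of $[0,1]$.
2. If $i>b$, the law of the type of $hao$, with each mass rounded up or down to a multiple of $1/(s_i4^i)$ so that the total stays one. Zero masses stay zero.

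We claim that there are at most $M_i$ types of index $i$, over all blocks together. For $i=b$ there are at most $4^{bA}\le M_b$. For $i>b$, the law in item 2 has at most $s_i$ atoms, each of which is one of at most $M_{i-1}$ types. The number of possible records for one action is therefore at most
$$
4^i\big(2\cdot4^is_iM_{i-1}\big)^{s_i}\le2^{1-i}\big(32^is_iM_{i-1}\big)^{s_i}.\tag{5}
$$
Raising this to the power $A$ proves the claim.

Let $\phi$ map each history of depth at least $D'$ to its type. By Lemma 5, there are at most $n/4+2M_I\le3n/4$ abstract states. Use the recorded data as abstract rewards and transitions, with arbitrary transitions at index $b$.

*Errors.* At index $i$, the reward error is at most $4^{-i}/2$. The transition error is at most $4^{-i}/2$ if $i>b$, and at most one if $i=b$. These bounds hold for every history and action, and hence under every policy.

Block $q\ge1$ ends at depth $t_q=D'+qL'-1$. Since $\gamma\ge1/2$, it contributes at most
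$$
(1-\gamma)\gamma^{t_q}\Big(1+\sum_{j\ge0}\gamma^{-j}4^{-b-j}\Big)\le(1-\gamma)\gamma^{t_q}(1+2\cdot4^{-b}).
$$
Finally, $\sum_{q\ge1}(1-\gamma)\gamma^{t_q}=\gamma^{D'+L'}/W(L')$. ∎

We also use the *truncation reduction*. It keeps the shallow histories as above and maps all others to one absorbing state with reward zero. Its transitions are exact, and its total error is at most $\gamma^{D'}\le16\gamma^D$.

### A.4 Proof of the minimax rate

**Proof of Theorem 1.** The function $W$ is increasing and $W(0)=0$. It is 1-Lipschitz on $[0,\infty)$ because $\gamma\ln(1/\gamma)\le1-\gamma$. For $x\ge1$,
$$
\tfrac12\le W(x)\le\min\{x,\gamma/(1-\gamma)\}.
$$
The inequality $\underline{\mathcal E}\le\overline{\mathcal E}$ is immediate.

*Lower bound.* Multiply (2) by $(1-\gamma)\gamma^{t+L'}$ and sum over $t\ge D'$. Each $e_p(s)$ receives weight at most $(1-\gamma)\gamma^sW(L')$. Hence
$$
C_\delta\,\varepsilon_r^\pi+W(L')\,\varepsilon_p^\pi\ge(1-\delta)\gamma^{D'+L'}.\tag{6}
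$$
Both coefficients on the left are at most $W(L)+C_\delta$. Therefore
$$
\frac{\underline{\mathcal E}}{\mathcal R}\ge(1-\delta)\,\gamma^{2C_\delta}\,\frac{W(L)}{W(L)+C_\delta}.\tag{7}
$$

*Upper bound.* Suppose $L\ge14+b$. Proposition 2 then applies, and its parameters satisfy $D'\ge D-4$ and $L'\ge\max(1,L-14-b)$. Therefore
$$
\frac{\overline{\mathcal E}}{\mathcal R}\le(1+2\cdot4^{-b})\,\gamma^{-18-b}\,\frac{W(L)}{\max\{1/2,\;W(L)-14-b\}}.\tag{8}
$$

*Universal constants.* Take $\delta=1/2$ in (7) and $b=1$ in (8). This leaves only the upper bound for $L<15$. There the truncation reduction suffices, because $\mathcal R\ge2^{-15}\gamma^D/15$.

*The limit.* If $W(L)\to\infty$, then $L\to\infty$ and $\gamma\ge W(L)/(1+W(L))\to1$. The right sides of (7) and (8) then tend uniformly to $1-\delta$ and $1+2\cdot4^{-b}$. Let $\delta\to0$ and $b\to\infty$. ∎

**Proof of Corollary 1.** Letting $\gamma\to1$ in (7) gives $\sup_\gamma\underline{\mathcal E}\ge(1-\delta)/(L+C_\delta)$. Since $W(L')\ge L'\gamma^{L'}$, Proposition 2 gives $\sup_\gamma\overline{\mathcal E}\le(1+2\cdot4^{-b})/(L-14-b)$ for $L>14+b$. Both suprema therefore equal $(1+o(1))/L$ as $L\to\infty$, uniformly in the other parameters.

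For fixed $A$ and $m$, we have $L=\log_B\log n+O(1)$. For fixed $A$, we have $\inf_mL=\log^*n+O(1)$, for the following reasons.

- Taking $m=n$ gives $L\le\log^*n+2$.
- If $m\ge\log\log n$, then $\log^*k\ge\log^*n-2$.
- If $m<\log\log n$, then $L\ge\log\log n/\log(A\log\log n)$, which exceeds $\log^*n$ for large $n$.

The minimax errors are non-increasing in $n$, so inverting these estimates proves the corollary. ∎

The table in Section 1 follows from Theorem 1 and the same estimates of $L$, together with the fact that $D\le1$ when $m=n$.

### A.5 Proof of the best attainable performance bound

**Proof of Theorem 2.** In this proof, $D$, $L$ and $M_i$ take their one-action values. Then $\gamma^{D+L}=\gamma\mathcal Q$.

*Lower bound.* Take the one-action task of Proposition 1 with $\delta=1/2$, and replace its action by $A$ identical copies. Fix an $n$-state reduction and a deterministic abstract policy $\pi^\phi$.

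Under $\pi^\phi$, each observation sequence $w$ determines a single history $h(w)$. Consider the map $w\mapsto\phi(h(w))$ with rewards $r_\phi(z,\pi^\phi(z))$ and transitions $P_\phi(\cdot\mid z,\pi^\phi(z))$. This is an $n$-state reduction of the one-action task, and its errors equal those of the original reduction under $\pi^\phi$. By (6) and $W(L')\le\gamma/(1-\gamma)$,
$$
C_{1/2}\Big(\varepsilon_r^{\pi^\phi}+\frac\gamma{1-\gamma}\,\varepsilon_p^{\pi^\phi}\Big)\ge\tfrac12\,\gamma^{2C_{1/2}+1}\mathcal Q .
$$
Since $\gamma\ge1/2$, this proves the lower bound.

*Upper bound.* Fix a deterministic optimal policy $\pi^\star$. Let
$$
b=1+\lceil\log A\rceil,\quad D'=(\lfloor D\rfloor-3)_+,\quad L'=(\lfloor L\rfloor-13-b)_+,\quad H=D'+L'.
$$
Call a history *live* if its depth is below $H$ and all its actions agree with $\pi^\star$.

Apply the construction of Proposition 2 to the live histories, using a single block, or no block if $L'=0$. Each abstract state records the action $\pi^\star(h)$ and the data for that action only. Recording the action multiplies the number of types of index $i\ge b$ by at most $A\le2^{i-1}$. The factor $2^{1-i}$ in (5) absorbs this, and $A4^b\le M_b$. So there are still at most $M_i$ types of index $i$.

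Map all other histories to an absorbing state with reward zero. In the abstract MDP, every unrecorded action earns zero and leads to this state. At depth $H-1$, the recorded action also leads there. The reduction has at most $\lfloor3n/4\rfloor+1\le n$ states.

Abstract rewards are non-negative, and unrecorded actions have value zero. Playing the recorded action is therefore an optimal abstract policy $\pi^\phi$.

Both $\pi^\star$ and $\pi^\phi$ visit only live histories before depth $H$. At index $i$, each of their two errors is at most $4^{-i}/2$. From depth $H$ on, their transitions are exact and their reward error is at most one. Each policy thus contributes at most
$$
\gamma^H+\tfrac12\gamma^{H-1}\sum_{j\ge0}\gamma^{-j}4^{-b-j}\le2\gamma^H
$$
to (1). Finally, $H\ge D+L-20-\log A$ and $\gamma^{-\log A}=A^{\log(1/\gamma)}$, which gives the upper bound. ∎

### A.6 Proofs of the two examples

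**Proof of Proposition 3.** After a fixed initial observation, let the observations be independent and uniform. The latent state is the word $w\in\mathcal O^*$ that they form. Action $a\in\{0,1\}$ earns $\mathbf 1[a=f(w)]$, for a function $f:\mathcal O^*\to\{0,1\}$ chosen below. The optimal policy earns one at every step.

A deterministic policy on a recurrent $n$-state abstraction is an automaton with at most $n$ states, input alphabet $\mathcal O$ and binary output. There are at most $n\cdot n^{mn}\cdot2^n\le2^{2mn\log n}$ such automata.

For each depth $t$, consider the largest $n\ge2$ with $16mn\log n\le m^t$. If there is none, choose $f$ arbitrarily on $\mathcal O^t$. Otherwise, choose it uniformly at random. By Hoeffding's inequality, the probability that some automaton with at most $n$ states errs on less than a quarter of $\mathcal O^t$ is at most $2^{m^t/8}e^{-m^t/8}<1$. Fix a choice for which this does not happen.

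Now take any $n$. The policy loses at least $1/4$ in expectation at every depth $t\ge t_0$, where
$$
t_0=\lceil\log_m(16mn\log n)\rceil\le\log_m(n\log n)+6.
$$
Its normalized loss is at least $\gamma^{t_0}/4\ge2^{-8}(n\log n)^{-\alpha}$. ∎

**Proof of Proposition 4.** The map $\phi$ of the truncation reduction does not depend on the task, which gives the upper bound.

For the lower bound, use the countably many latent states $(F,w)$, where $F\subset\Sigma^*$ is finite and $w\in\Sigma^*$. The set $F$ is fixed and unobserved. The word $w$ evolves as in Appendix A.2, and the reward is $\mathbf 1[w\in F]$. Use the uniformly random policy.

Fix $\phi$ and a large depth $H$. For each $t$ with $D+1\le t\le H$, the set $\Sigma^t$ contains at least $(B^t-n)/2\ge B^t/4$ disjoint pairs of histories that share an abstract state. Let $F$ contain exactly one member of each pair, and start at $F$ with the empty word.

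Whatever the abstract rewards, each pair contributes at least $B^{-t}$ to $e_r(t)$. So $e_r(t)\ge1/4$ at all these depths. Letting $H\to\infty$ gives the lower bound $\gamma^{D+2}/4\ge\gamma^D/16$. ∎
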